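# A Maximum Principle for Temporally Extended Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance between states supports safe abstraction in reinforcement learning only if it controls long-term rewards. Amortila, Bellemare, Panangaden, and Precup obtained such a guarantee for their *temporally extended metric* by proving that it dominates the bisimulation metric. This note proves their theorem with a single estimate: if a relation is preserved by couplings and keeps reward differences at most $\varepsilon$, then the largest bisimulation distance $M$ on it satisfies $M\le(1-\gamma)\varepsilon+\gamma M$. The proof needs no induction, no convergence of iterates, and no optimal relation. It applies to every bounded subsolution of the fixed-point equation, so it also yields the value function bounds directly.

## 1 Introduction

An agent in a large environment has to treat some distinct states as the same. This is safe only when those states have similar futures, which their immediate rewards do not reveal. A useful measure of similarity should therefore come with a guarantee about long-term behaviour, and that guarantee should be easy to verify.

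For Markov decision processes (MDPs), the classical notion of equivalence is bisimulation (Givan, Dean, and Greig 2003). Ferns, Panangaden, and Precup (2004) relaxed it to a metric $d_\sim$, defined as a fixed point of a discounted optimal transport operator. Amortila et al. (2019) introduced a second relaxation, the temporally extended (TE) metric $d_\tau^\rho$. It measures how close the rewards of two coupled processes can be kept for all time. Their main comparison result, Theorem 5.1 of their paper, is

$$d_\sim\le d_\tau^\rho,$$

and their safety guarantees follow from it. They prove it by induction along the iterates that converge to $d_\sim$. The induction carries a partial geometric sum and uses, for each pair of states, a relation attaining the infimum that defines $d_\tau^\rho$. Attainment is asserted without proof.

The contribution of this note is a direct proof. Instead of comparing the two metrics pair by pair, we fix one relation and bound the maximum of $d_\sim$ over it. Bounding a supremum in terms of a fraction of itself is a standard device in discounted dynamic programming (see Puterman 1994). The closest related result is the bound on the diameter of a bisimulation metric by Kemertas and Aumentado-Armstrong (2021, Lemmas 1 and 2), which corresponds to the relation containing all pairs. The observation here is that such a bound holds on every relation preserved by couplings, and that this is already the whole comparison theorem.

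Sections 2 and 3 define the two metrics. Section 4 states the theorem and its consequences, and Section 5 compares the argument with other routes. Complete proofs are in the Appendix.

## 2 Background

An MDP has a state set $\mathcal S$, a finite action set $\mathcal A$, transition distributions $p_a(s)$ on $\mathcal S$, rewards $r(s,a)$, and a discount $\gamma\in[0,1)$. The standard setting has $\mathcal S$ finite. We also allow countable $\mathcal S$ with bounded rewards, and Section 4.2 removes the bound on rewards. Inequalities between functions are pointwise.

**Definition 2.1** (Couplings and liftings)**.** A *coupling* of distributions $\mu,\nu$ on $\mathcal S$ is a distribution on $\mathcal S\times\mathcal S$ with first marginal $\mu$ and second marginal $\nu$. The set of couplings is $\Lambda(\mu,\nu)$. For a relation $\mathcal U\subseteq\mathcal S\times\mathcal S$, write $\mu\,(\mathcal U)^\#\,\nu$ if some coupling is supported in $\mathcal U$. Such a coupling is a *lifting* of $\mathcal U$.

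For a nonnegative function $d$ on $\mathcal S\times\mathcal S$, put

$$K(d)(\mu,\nu)=\inf_{\lambda\in\Lambda(\mu,\nu)}\sum_{x,y}\lambda(x,y)\,d(x,y),$$

$$F(d)(s,t)=\max_a\Big\{(1-\gamma)\,|r(s,a)-r(t,a)|+\gamma\,K(d)\big(p_a(s),p_a(t)\big)\Big\}.$$

The *bisimulation metric* $d_\sim$ is the bounded fixed point of $F$ (Ferns, Panangaden, and Precup 2004). The main proof uses nothing about $d_\sim$ beyond this definition.

## 3 Temporally Extended Metrics via Liftings

The next two definitions are due to Amortila et al. (2019). The base metric is the reward difference

$$\rho(s,t)=\max_a|r(s,a)-r(t,a)|.$$

**Definition 3.1** (Quantitative bisimulation)**.** Let $\varepsilon\ge0$. A relation $\mathcal U$ is a *$\rho_\varepsilon$-bisimulation* if every $(s,t)\in\mathcal U$ satisfies

1. $\rho(s,t)\le\varepsilon$, and
2. $p_a(s)\,(\mathcal U)^\#\,p_a(t)$ for every action $a$.

**Definition 3.2** (TE metric)**.** With the convention $\inf\emptyset=\infty$,

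$$d_\tau^\rho(s,t)=\inf\{\varepsilon\ge0 : \text{some $\rho_\varepsilon$-bisimulation contains }(s,t)\}.$$

The original definition asks that the largest $\rho_\varepsilon$-bisimulation contain $(s,t)$. This is the same condition, since the largest one is the union of them all.

**A simple example.** Take one action and three states $x,y,z$. The states $x$ and $y$ are absorbing, with rewards $0$ and $1$. The state $z$ has reward $0$ and moves to $y$ with probability $q>0$, and otherwise to $x$.

The full relation is a $\rho_1$-bisimulation, so all TE distances are at most $1$. Condition 1 then gives $d_\tau^\rho(x,y)=1$. The only coupling of $p(x)$ and $p(z)$ puts mass $q$ on $(x,y)$, so any quantitative bisimulation containing $(x,z)$ also contains $(x,y)$. Hence $d_\tau^\rho(x,z)=1$ as well.

## 4 Comparing the Two Metrics

### 4.1 Bounds

The last assertion below is Theorem 5.1 of Amortila et al. (2019).

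**Theorem 4.1.** Every bounded function $d:\mathcal S\times\mathcal S\to[0,\infty)$ with $d\le F(d)$ satisfies $d\le d_\tau^\rho$. In particular,

$$d_\sim(s,t)\le d_\tau^\rho(s,t)\qquad\text{for all }s,t\in\mathcal S.$$

The reason is a maximum principle. A lifting never leaves its relation. The maximum of $d$ on a $\rho_\varepsilon$-bisimulation is therefore at most a weighted average of $\varepsilon$ and itself, so it is at most $\varepsilon$.

**A simple example revisited.** In the example of Section 3, the fixed-point equation gives $d_\sim(x,x)=0$, $d_\sim(x,y)=1$, and $d_\sim(x,z)=\gamma q$. The bound is an equality at $(x,y)$ and is strict at $(x,z)$.

Because the theorem needs only $d\le F(d)$, it applies directly to differences of optimal values. Let $\mathcal S$ be finite, and let $V^*$ and $Q^*$ solve the Bellman equations

$$V^*(s)=\max_aQ^*(s,a),\qquad Q^*(s,a)=r(s,a)+\gamma\sum_xp_a(s)(x)V^*(x).$$

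Given a partition of $\mathcal S$, write $\phi(s)$ for the block containing $s$. The abstract MDP has the blocks as its states, with rewards and transitions averaged uniformly over each block. Let $\hat V^*$ be its optimal value function, and set

$$g(s)=\frac1{|\phi(s)|}\sum_{u\in\phi(s)}d_\tau^\rho(s,u).$$

**Corollary 4.1.1.** For all $s,t\in\mathcal S$,

$$|V^*(s)-V^*(t)|\le\frac{d_\tau^\rho(s,t)}{1-\gamma},\qquad
|\hat V^*(\phi(s))-V^*(s)|\le\frac{g(s)}{1-\gamma}+\frac{\gamma\max_u g(u)}{(1-\gamma)^2}.$$

These are the bounds of Ferns, Panangaden, and Precup (2004, Theorems 5.1 and 5.2), with $d_\tau^\rho$ in place of $d_\sim$.

Corollary 5.1.1 of Amortila et al. prints the second bound without the term $g(s)/(1-\gamma)$, but that term cannot be dropped. Keep only $x$ and $y$ in the example and merge them. The error is then $1/(2(1-\gamma))$, while the remaining term is $\gamma/(2(1-\gamma)^2)$, which is smaller when $\gamma<1/2$.

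### 4.2 Other Base Metrics and Unbounded Rewards

Theorem 4.1 holds for any base metric $\delta$. Replace $\rho$ by $\delta$ in Section 3, and replace the reward difference in $F$ by $\delta(s,t)$. The proof is unchanged.

For countable $\mathcal S$ with unbounded rewards, $F$ need not have a bounded fixed point, so $d_\sim$ needs a new definition. Let $F$ act on $[0,\infty]$-valued functions, with $0\cdot\infty=0$. A monotone map $F$ on a complete lattice has a least fixed point, which lies below every $h$ with $F(h)\le h$ (Tarski 1955). Our $F$ is monotone by its formula, and we take $d_\sim$ to be this least fixed point.

**Proposition 4.2.** With this definition, $d_\sim\le d_\tau^\rho$ also holds for unbounded rewards.

The iterates $F^n(0)$ lie below the least fixed point, so the proposition bounds their limit too. Tarski's theorem is used only for this extension.

## 5 Discussion

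The proof of Theorem 4.1 shares one step with the original: a lifting is used as a feasible coupling in $K$. The other ingredients of the original are no longer needed:

- the iterates, their convergence to $d_\sim$, and the induction with its geometric sums;
- the attainment of the infimum defining $d_\tau^\rho$;
- the comparison of $d_\tau^\rho$ at a pair with $d_\tau^\rho$ at its coupled successors.

They are replaced by solving one linear inequality in one real number.

Two other routes are suggested by earlier work. One can exhibit a function $h$ with $F(h)\le h$ and use the fact that $d_\sim$ is the least such function. Ferns, Panangaden, and Precup (2004, Theorem 4.5) treat exact bisimulation this way, and Proposition 4.2 borrows their method. Alternatively, one can represent $d_\sim$ as a discounted cost of coupled processes (Ferns and Precup 2014; Calo et al. 2024). Both routes need the same one-step estimate together with a further theorem characterizing $d_\sim$. The proof of Theorem 4.1 needs only the estimate.

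Relations close to those of Definition 3.1 also occur in control theory, for non-probabilistic systems (Girard and Pappas 2007) and for general MDPs (Haesaert, Soudjani, and Abate 2017). The latter work lets a coupling place a small mass outside the relation, which addresses the sensitivity to small $q$ seen in the example.

# A Proofs

**Theorem A.1** (Theorem 4.1)**.** Every bounded $d\ge0$ with $d\le F(d)$ satisfies $d\le d_\tau^\rho$. In particular, $d_\sim\le d_\tau^\rho$.

*Proof.* Let $\mathcal U$ be a nonempty $\rho_\varepsilon$-bisimulation, and let $M=\sup_{\mathcal U}d<\infty$. For $(s,t)\in\mathcal U$ and any action $a$, the rewards differ by at most $\varepsilon$. Also, some coupling of $p_a(s)$ and $p_a(t)$ is supported in $\mathcal U$, where $d\le M$. Hence

$$F(d)(s,t)\le(1-\gamma)\varepsilon+\gamma M.\tag{1}$$

Since $d\le F(d)$, taking the supremum over $\mathcal U$ gives $M\le(1-\gamma)\varepsilon+\gamma M$, that is, $M\le\varepsilon$. So $d(s,t)\le\varepsilon$ whenever a $\rho_\varepsilon$-bisimulation contains $(s,t)$. By Definition 3.2, $d(s,t)\le d_\tau^\rho(s,t)$. □

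This completes the proof of the main theorem. The remaining proofs concern its corollary and its extension.

**Corollary A.2** (Corollary 4.1.1)**.** In a finite MDP, for all $s,t$,

$$|V^*(s)-V^*(t)|\le\frac{d_\tau^\rho(s,t)}{1-\gamma},\qquad
|\hat V^*(\phi(s))-V^*(s)|\le\frac{g(s)}{1-\gamma}+\frac{\gamma\max_u g(u)}{(1-\gamma)^2}.$$

*Proof.* Put $d(s,t)=(1-\gamma)\max_a|Q^*(s,a)-Q^*(t,a)|$, so that $(1-\gamma)|V^*(s)-V^*(t)|\le d(s,t)$. Every $\lambda\in\Lambda(p_a(s),p_a(t))$ satisfies

$$Q^*(s,a)-Q^*(t,a)=r(s,a)-r(t,a)+\gamma\sum_{x,y}\lambda(x,y)\big(V^*(x)-V^*(y)\big).$$

Take absolute values, multiply by $1-\gamma$, and bound the value differences by $d$. Minimizing over $\lambda$ and then maximizing over $a$ gives $d\le F(d)$. Theorem A.1 yields $d\le d_\tau^\rho$, which implies the first bound.

For the second, let $e(s)=|\hat V^*(\phi(s))-V^*(s)|$ and $E=\max_se(s)$. The Bellman equation of the abstract MDP reads

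$$\hat V^*(\phi(s))=\max_a\frac1{|\phi(s)|}\sum_{u\in\phi(s)}\Big[r(u,a)+\gamma\sum_xp_a(u)(x)\,\hat V^*(\phi(x))\Big].$$

The bracket is within $\gamma E$ of $Q^*(u,a)$. Since $d\le d_\tau^\rho$, the latter is within $d_\tau^\rho(s,u)/(1-\gamma)$ of $Q^*(s,a)$. Therefore

$$e(s)\le\frac{g(s)}{1-\gamma}+\gamma E.$$

Maximizing over $s$ gives $E\le\max_ug(u)/(1-\gamma)^2$. Substituting this into the last display gives the second bound. □

**Proposition A.3** (Proposition 4.2)**.** For countable $\mathcal S$ and arbitrary real rewards, the least $[0,\infty]$-valued fixed point of $F$ is at most $d_\tau^\rho$.

*Proof.* Given a $\rho_\varepsilon$-bisimulation $\mathcal U$, let $h=\varepsilon$ on $\mathcal U$ and $h=\infty$ elsewhere. The derivation of (1) uses only an upper bound on $\mathcal U$, so it gives $F(h)\le\varepsilon$ on $\mathcal U$. Thus $F(h)\le h$ everywhere, and the least fixed point is at most $\varepsilon$ on $\mathcal U$. The claim follows from Definition 3.2. □
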